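# Array-RQMC for the State Distribution of an M/M/1 Queue: the Minimax Variance Rate and the Price of Low Discrepancy

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine how accurately array-RQMC can estimate the state distribution function of an $M/M/1$ queue over a fixed horizon of at least two steps. Each step uses one uniform, and the point sets do not depend on the parameters of the queue. The variance is maximized over the initial workload, the utilization factor, the step, and the evaluation point. With $n$ copies of the chain, the best possible order is $n^{-8/5}$. It is attained by points placed on about $n^{2/5}$ parallel lines, whereas nets and good lattice rules cannot go below the order $n^{-3/2}$. More generally, if the star discrepancy may not exceed $B/n$, where $B$ is at least a suitable multiple of $\ln n$, the best order is $\max(n^{-3/2}B^{-1/2},n^{-8/5})$. The upper bound extends to monotone scalar chains whose level curves have a bounded number of convex or concave pieces and, with a logarithmic factor, to an exceedance count over a regenerative cycle of the queue.

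## 1 Introduction

L'Ecuyer, Lécot, and Tuffin [8] introduced array-RQMC, a randomized quasi-Monte Carlo method that advances $n$ copies of a Markov chain together. At each step the copies are sorted, and the copy of rank $i$ is moved with a uniform variate $u_i$. The set $P_n'=\{(i/n,u_i)\}$ is required to have low discrepancy. For scalar chains that satisfy monotonicity conditions and are driven by a $(0,k,2)$-net, Proposition 3 of [8] bounds the error of the empirical distribution function by $O(n^{-1/2})$. The authors ask for better variance bounds, and their test case is the $M/M/1$ queue.

A variance bound of $O(n^{-3/2})$ was later obtained for stratified samples [9], and recently for scrambled nets [4]. The same rate was observed empirically for the mean square discrepancy of the states [7]. A recent account of the theory is given in [5, Section 2.6]. These results do not say whether $3/2$ is the limit of the method or only of the point sets that have been used with it.

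In this paper, we show that for the state distribution of the $M/M/1$ queue it is the limit of the point sets. Over a fixed horizon of at least two steps, and in the worst case over the parameters, the limit of the method is $8/5$. The exponent $8/5$ can be reached only by giving up low discrepancy, and we find the exact order of the trade-off. In the following table, $D_n^*$ is the star discrepancy, $C$ is an absolute constant, and the point sets do not depend on the queue.

| Constraint on $P_n'$ | Best worst-case variance |
|---|---|
| net with fixed base and quality parameter, good lattice, or square stratification | at least of order $n^{-3/2}$ |
| $D_n^*\le B/n$, with $C\ln n\le B\le n^{1/5}$ | exactly of order $n^{-3/2}B^{-1/2}$ |
| none | exactly of order $n^{-8/5}$ |

The upper bounds hold for all monotone scalar chains that satisfy a convexity condition (Assumption A below). For these chains, the same construction with fewer lines replaces the error bound $O(n^{-1/2})$ of [8] by $O(n^{-2/3})$, with probability 1. That exponent is optimal for the class.

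The exponent $8/5$ has a counterpart in geometric discrepancy. Brandolini and Travaglini [3] proved the sharp lower bound $n^{2/5}$ for the mean square counting error of translated and dilated planar convex bodies that are piecewise smooth and are not polygons. Bilyk and Mastrianni [2] and Beretti [1] studied the same phenomenon for restricted rotations. Our lower bound uses the technique of [2, 3], which applies the Cassels–Montgomery inequality [10] to thin frequency boxes of varying direction. Anisotropic point sets also appear in [3], and estimating an area from equidistant sections is the classical Cavalieri method. The new elements here are the reduction of the queue to such a geometric problem, the sharp dependence on the star discrepancy, and an upper bound that holds for every parameter value and survives repeated sorting.

Section 2 describes the model and the point sets. Section 3 gives the convergence results for general chains. Section 4 treats the queue and contains the main results, Propositions 5 and 6.

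## 2 Array-RQMC with Points on Parallel Lines

### 2.1 Markov Chain Model

Let $\mathcal X\subseteq\mathbb R$ be closed, and let
$$X_0=x_0,\qquad X_j=\varphi_j(X_{j-1},U_j)\in\mathcal X,\quad j\ge1,$$
where the $U_j$ are independent and uniform over $(0,1)$. We write $F_j$ for both the law and the distribution function of $X_j$, and $Q_j$ for its quantile function. Define
$$G_{j,x}(y)=P[\varphi_j(y,U_j)\le x],\qquad \gamma_{j,x}(v)=G_{j,x}(Q_{j-1}(v)),\quad 0<v<1 .$$
Then $F_j(x)=\int_0^1\gamma_{j,x}(v)\,dv$. We call $\gamma_{j,x}$ a *level curve*.

**Assumption A.** Each $\varphi_j$ is nondecreasing in both arguments. There are integers $1\le\kappa_1\le\kappa_2\le\cdots$ such that, for every $j$ and $x$, one can cut $(0,1)$ into at most $\kappa_j$ intervals, on the interior of each of which $\gamma_{j,x}$ is convex or concave.

The first part implies that $G_{j,x}$ and $\gamma_{j,x}$ are nonincreasing. The second part allows jumps, corners, and flat pieces, and places no bound on derivatives.

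### 2.2 Array-RQMC Designs

All $n$ copies start at $x_0$. At step $j$, let $y_0\le\dots\le y_{n-1}$ be their sorted states. The algorithm draws a vector $(u_0,\dots,u_{n-1})$, independent of the past, with each $u_i$ uniform over $(0,1)$. The new states are $\varphi_j(y_i,u_i)$, and $\hat F_j$ denotes their empirical distribution. Each copy has the law of the chain, so $\hat F_j(x)$ is unbiased [8, Proposition 1].

A *design* is a choice of the law of $(u_0,\dots,u_{n-1})$ for each step. Any dependence among the coordinates is allowed, and the law may change from step to step.

We use two measures of the uniformity of $P_n'=\{(i/n,u_i)\}$. One is the star discrepancy $D_n^*$. For the other, we say that $P_n'$ has *mesh at most $\delta$* if the uniform law on the torus $[0,1)^2$ is the average of probability measures $\pi_0,\dots,\pi_{n-1}$, where $\pi_i$ is supported within distance $\delta$ of the $i$th point.

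The customary point sets have mesh $O(n^{-1/2})$:

- For a net with fixed base and quality parameter, take $\pi_i$ uniform on the nearly square elementary interval of area $O(1/n)$ that contains the point.
- For a sample stratified on squares, use the strata.
- For a shifted *good lattice*, meaning one whose nonzero dual vectors have length at least a fixed multiple of $\sqrt n$, use the Voronoi cells. A baker's transformation at most doubles the mesh.

### 2.3 The Line Design

Choose an integer $K$ with $2\le K\le n$ and a slope $s\in(0,1]$. At each step, draw independently a uniform $\Delta\in[0,1)$ and a random permutation $\sigma$ of $\{0,\dots,K-1\}$, and put
$$u_i=\Big\{\Delta+\frac{\sigma(i\bmod K)}{K}+\frac{si}{n}\Big\},\qquad 0\le i<n, \tag{1}$$
where braces denote the fractional part. Each $u_i$ is uniform, and $P_n'$ lies on $K$ equidistant lines of slope $s$, modulo 1. The lines rise while the level curves fall, so the two are never tangent.

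We allow two choices of $\sigma$. The first is a uniform random permutation. The second, for $K$ a power of 2, is a *net permutation*. To obtain it, apply nested uniform scrambling to both coordinates of a $(0,\log_2K,2)$-net in base 2, and put $\sigma(\lfloor Kv\rfloor)=\lfloor Ku\rfloor$ for each of its points $(v,u)$.

In both cases, every array $f$ with $\sum_{r,k}f(r,k)=0$ satisfies
$$E\Big[\Big(\sum_r f(r,\sigma(r))\Big)^2\Big]\le\frac2K\sum_{r,k}f(r,k)^2 . \tag{2}$$
For a uniform permutation, Hoeffding's variance formula [6] gives this with $1/(K-1)$ in place of $2/K$. For a net permutation, it follows from Owen's theorem [12] that such a scrambled net is unbiased and has at most twice the Monte Carlo variance, for every square-integrable function.

## 3 Convergence and Discrepancy

**Proposition 1.** *Suppose that Assumption A holds and that the design (1) is used. Let $\beta=1+s+1/K$ and $\Gamma_j=1+\beta+\dots+\beta^{j-1}$. Then*
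$$\sup_x\operatorname{var}[\hat F_j(x)]\le2\Gamma_j^2\Big(\frac{4\sqrt K}{n}+\frac{\kappa_j}{3sK^2}\Big)^2 \tag{3}$$
*and, with probability 1,*
$$\sup_x|\hat F_j(x)-F_j(x)|\le\Gamma_j\Big(\frac{4K}{n}+\frac{\kappa_j}{3sK^2}\Big). \tag{4}$$

For fixed $j$ and $s$, the choice $K=\lceil n^{2/5}\rceil$ makes (3) of order $n^{-8/5}$, and the choice $K=\lceil n^{1/3}\rceil$ makes (4) of order $n^{-2/3}$. The constants need not grow exponentially with $j$: if $s=1/j$ and $K\ge j$, then $\Gamma_j\le e^2j$.

*Proof.* Fix $j$ and $x$, and write $G$, $\gamma$, $F$, $\hat F$ for $G_{j,x}$, $\gamma_{j,x}$, $F_{j-1}$, $\hat F_{j-1}$. With probability 1,
$$n\hat F_j(x)=\#\{i:u_i<G(y_i)\}.$$

*Step 1: the error along the lines.* For $0\le k<K$, let $N_k$ be the set of ranks $i$ such that $\{\Delta+k/K+si/n\}<G(y_i)$. Put
$$M=\frac1{nK}\sum_k|N_k|,\qquad f(r,k)=\#\{i\in N_k:i\equiv r \bmod K\}-\frac{|N_k|}{K}.$$
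Since $\sigma$ is a permutation, $n(\hat F_j(x)-M)=\sum_rf(r,\sigma(r))$.

As $i$ grows, the fractional part increases, apart from at most one wrap-around, and $G(y_i)$ does not increase. So $N_k$ is a union of at most two runs of consecutive integers. In one run, the counts of the $K$ residue classes differ by at most 1. They therefore deviate from their mean by at most 1, and by at most $1/2$ in root mean square.

It follows that $|f|\le2$ and $\sum_{r,k}f(r,k)^2\le K^2$. The entries of $f$ sum to zero, so (2), applied conditionally on $\Delta$ and the past, gives
$$\|\hat F_j(x)-M\|_2\le\frac{\sqrt{2K}}n,\qquad|\hat F_j(x)-M|\le\frac{2K}n. \tag{5}$$

*Step 2: the error across the lines.* For $g\in[0,1]$, we have $\{z\}<g$ exactly when $(z-g,z]$ contains an integer, and that integer is unique. With $\mathcal T=K^{-1}\mathbb Z-\Delta$, this gives
$$M=\frac1K\sum_{t\in\mathcal T}\big(\hat H(t)-\hat H_0(t)\big), \tag{6}$$
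where
$$\hat H(t)=\frac1n\#\{i:si/n-G(y_i)<t\},\qquad \hat H_0(t)=\frac1n\#\{i:si/n<t\}.$$

Let $T(v)=sv-\gamma(v)$. Let $H(t)$ and $H_0(t)$ be the Lebesgue measures of the sets of $v\in(0,1)$ where $T(v)<t$ and $sv<t$, respectively. The four functions $\hat H,\hat H_0,H,H_0$ equal 0 for $t\le-1$ and 1 for $t\ge s$. Moreover, $0\le\hat H_0-H_0\le1/n$, and $\Psi=H-H_0$ has integral $F_j(x)$.

We have $T(v')-T(v)\ge s(v'-v)$ for $v'>v$, so $H$ is Lipschitz with constant $1/s$. On the interior of each interval of Assumption A, $T$ is continuous and is convex or concave. On the image of that interior, $H$ is the inverse of $T$, so $H'$ is monotone there, with values in $[0,1/s]$. These images carry all the mass of $H$. Hence a version of $H'$ has total variation at most $2\kappa_j/s$ on $\mathbb R$, and a version of $\Psi'$ has total variation at most $2(\kappa_j+1)/s\le4\kappa_j/s$.

The Fourier transform of $\Psi$ at frequency $\xi$ is thus at most $(4\kappa_j/s)(2\pi\xi)^{-2}$ in modulus. Poisson summation gives, for every $\Delta$,
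$$\Big|\frac1K\sum_{t\in\mathcal T}\Psi(t)-F_j(x)\Big|\le\frac{4\kappa_j}{s}\sum_{h\ne0}\frac1{(2\pi hK)^2}=\frac{\kappa_j}{3sK^2}. \tag{7}$$

*Step 3: the error inherited from the previous step.* Fix $t$, and put $v=H(t)$ and $\theta=sv-t$. The sets
$$A=\{y:G(y)>\theta\},\qquad A'=\{y:G(y)\ge\theta\}$$
are nonrandom lower half-lines of $\mathcal X$, possibly empty or equal to $\mathcal X$.

If $v<w'<w<1$, then $T(w')\ge t$, so $\gamma(w)\le\gamma(w')\le sw'-t$. Letting $w'\downarrow v$ gives $\gamma(w)\le\theta$ for all $w>v$. In the same way, $\gamma(w)\ge\theta$ for all $w<v$. Therefore $F(A)\le v\le F(A')$.

If a rank $i\ge nv$ is counted in $\hat H(t)$, then $y_i\in A$, and so $i<n\hat F(A)$. Conversely, every rank $i<\min(nv,n\hat F(A'))$ is counted. Consequently,
$$-\big(F(A')-\hat F(A')\big)^+\le\hat H(t)-H(t)\le\frac1n+\big(\hat F(A)-F(A)\big)^+. \tag{8}$$

*Step 4: the recurrence.* Let $e_j^+$ and $e_j^-$ be the suprema, over all lower half-lines $A$, of the $L^2$ norms of the positive and negative parts of $\hat F_j(A)-F_j(A)$. By bounded convergence, it suffices to take closed half-lines in these suprema.

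At most $\beta K$ points of $\mathcal T$ lie in $(-1,s)$, and $\Delta$ is independent of $\hat F$. We combine (5)–(8), using Minkowski's inequality conditionally on $\Delta$ for the sum over $t$. For each sign, this gives
$$e_j^\pm\le\beta e_{j-1}^\pm+\frac{\beta+\sqrt{2K}}n+\frac{\kappa_j}{3sK^2}.$$
Here $e_0^\pm=0$ and $\beta+\sqrt{2K}\le4\sqrt K$. Since $\operatorname{var}[\hat F_j(x)]\le(e_j^+)^2+(e_j^-)^2$, we obtain (3).

For (4), use the second bound in (5) for all rational $x$, and then right continuity. The same recurrence holds pathwise for $\sup_x|\hat F_j(x)-F_j(x)|$, with $\beta+2K\le4K$ in place of $\beta+\sqrt{2K}$. □

The exponent $2/3$ obtained from (4) cannot be improved uniformly over the class. The argument is the one Schmidt [14] used for convex sets.

**Proposition 2.** *For every design with $n\ge3$, there is a chain that satisfies Assumption A with $\kappa_2=2$ and for which, with positive probability,*
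$$|\hat F_2(0)-F_2(0)|\ge\frac{\lfloor(n/3)^{1/3}\rfloor}{8n}.$$

*Proof.* Take $\varphi_1(y,u)=u$ and $\varphi_2(y,u)=u-g(y)$, where $g:[0,1]\to[0,1]$ is convex and nonincreasing, and is extended by constants outside $[0,1]$. The pairs $(y_i,u_i)$ used at step 2 do not depend on $g$, and
$$n(\hat F_2(0)-F_2(0))=\#\{i:u_i\le g(y_i)\}-n\int_0^1g .$$

Start from $g(y)=(1-y)^2$ and choose $N=\lfloor(n/3)^{1/3}\rfloor$ nonoverlapping intervals of length $(3/n)^{1/3}$. Replacing the arc by its chord on one interval adds $1/(2n)$ to the integral. It therefore changes the displayed quantity by an integer minus $1/2$. These changes are additive, and at least $N/2$ of them have the same sign. So for each realization, one of the $2^N$ possible functions $g$ gives an absolute value of at least $N/8$. One fixed $g$ must do so with positive probability. □

We also need the star discrepancy of the line design.

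**Proposition 3.** *Let $K\ge2$ be a power of 2 with $K^2\le n$. Put $q=\lceil n/K^2\rceil$ and $s=n/(qK^2)\in(1/2,1]$, and use a net permutation in (1). Then, with probability 1,*
$$nD_n^*(P_n')\le C_0\,(n/K^2+\ln n),$$
*where $C_0$ is an absolute constant.*

*Proof.* It suffices to show that $\#\{i<a:u_i<b\}=ab+O(q+\ln K)$ for integers $0\le a\le n$ and for $b\in[0,1)$. We may assume $\Delta=0$, because the counting error for an interval modulo 1 is a difference of two such errors.

A $(0,\log_2K,2)$-net in base 2 has star discrepancy $O(K^{-1}\ln K)$ [11, Chapter 4]. Hence, for every real $r_0\in[0,K]$ and every cyclic interval $S$ of residues modulo $K$,
$$\#\{r<r_0:\sigma(r)\in S\}=r_0|S|/K+O(\ln K). \tag{9}$$

Write $i=wqK+zK+r$, with $0\le w,r<K$ and $0\le z<q$. Then
$$u_i=\frac{(\sigma(r)+w)\bmod K}{K}+\frac z{qK}+\frac r{qK^2}.$$
Write also $b=k/K+(z_0+\alpha)/(qK)$, with integers $0\le k<K$ and $0\le z_0<q$, and with $\alpha\in[0,1)$.

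Consider a complete group of $qK$ ranks with the same $w$. The number of its points below $b$ is $kq+z_0$, plus one if $\sigma^{-1}((k-w)\bmod K)<\alpha K$. The ideal number is $kq+z_0+\alpha$. By (9) with $r_0=\alpha K$, the errors of all complete groups in $\{i<a\}$ add up to $O(\ln K)$.

The remaining ranks form fewer than $q$ complete blocks with fixed $(w,z)$, and at most one incomplete block. A complete block has one point in each interval $[k'/K,(k'+1)/K)$, so its error is at most 1. The error of the incomplete block is $O(\ln K)$, again by (9). □

## 4 The M/M/1 Queue

### 4.1 The Queue as a Monotone Chain

Customers arrive at rate 1 and have exponential service times of mean $\rho\in(0,1)$. The initial workload is $x_0\ge0$. As in [8, Section 4.1], interarrival times and service times are generated in alternate steps. Inversion gives
$$\varphi_j(y,u)=\begin{cases}\max(0,\,y+\ln u),&j\text{ odd},\\ y-\rho\ln(1-u),&j\text{ even}.\end{cases} \tag{10}$$
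The states at odd steps are waiting times, and those at even steps are sojourn times. For $x_0=0$, this is the chain of [8], delayed by one step.

**Proposition 4.** *For all $x_0$ and $\rho$, the chain (10) satisfies Assumption A with $\kappa_j=6j$.*

*Proof.* Monotonicity is clear, and $\gamma_{1,x}$ is constant. For $j\ge1$, the law of $X_j$ consists of a possible atom at 0 and a density $f_j$ on $(0,\infty)$. We have $f_1(y)=e^{y-x_0}$ on $(0,x_0)$, and $f_1=0$ beyond. For $j\ge2$,
$$f_j(y)=\begin{cases}\rho^{-1}e^{-y/\rho}\Big(P[X_{j-1}=0]+\int_0^yf_{j-1}(z)e^{z/\rho}dz\Big),&j\text{ even},\\[1mm] e^y\int_y^\infty f_{j-1}(z)e^{-z}dz,&j\text{ odd},\end{cases}$$
and $f_j>0$ on $(0,\infty)$. By induction, on each of $(0,x_0)$ and $(x_0,\infty)$,
$$f_j(y)=g_1(y)e^y+g_2(y)e^{-y/\rho}$$
for polynomials $g_1,g_2$ of degree less than $j$.

Let $j\ge2$. The level curve is constant on the interval that corresponds to the atom of $X_{j-1}$. The points $x_0$ and $x$ cut the interval where $f_{j-1}>0$ into at most three parts. On each part,
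$$\gamma_{j,x}'(v)=G_{j,x}'(y)/f_{j-1}(y),\qquad y=Q_{j-1}(v),$$
and $G_{j,x}'$ is either zero or a nonzero multiple of $e^{-y}$ or of $e^{y/\rho}$.

In the second case, the derivative of $f_{j-1}/G_{j,x}'$ is a sum of two distinct real exponentials with polynomial coefficients of degree less than $j-1$. By Rolle's theorem, it vanishes identically or has at most $2(j-1)-1$ zeros. So $\gamma_{j,x}'$ has at most $2(j-1)$ monotone pieces on each part. The total number of pieces is at most $6(j-1)+1$. □

### 4.2 Lower Bounds for Every Design

Fix a compact rectangle $Z\subset(0,\infty)^2$ and a compact interval $I\subset(0,1)$, both with nonempty interior. For $z=(z_1,z_2)$, let $\mathrm{v}_n(z,\rho)$ be the variance of $\hat F_2(\rho z_2)$ for the queue with $x_0=z_1$. The same design is used for all $(z,\rho)$. Put
$$V=n^2\int_I\int_Z \mathrm{v}_n(z,\rho)\,dz\,d\rho .$$

**Proposition 5.** *There are $c>0$ and $n_0$, depending only on $Z$ and $I$, such that the following hold for every $n\ge n_0$ and every design.*

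*(a) $V\ge cn^{2/5}$.*

*(b) If $D_n^*(P_n')\le B/n$ with probability 1 at steps 1 and 2, then $V\ge c\,(n/B)^{1/2}$.*

*(c) If $P_n'$ has mesh at most $\delta$ with probability 1 at steps 1 and 2, then $V\ge c/\delta$.*

*Proof.* The constants $c$ and $C$ below depend only on $Z$ and $I$. In this proof, a hat on a measure or a kernel other than $\hat F_2$ denotes the Fourier transform, with kernel $e^{-2\pi\mathrm i\,\xi\cdot p}$.

*Step 1: the estimator counts points in a wedge.* Let $w_0\le\dots\le w_{n-1}$ be the sorted uniforms of step 1, and let $u_i$ be the uniforms of step 2. Put
$$p_i=(a_i,b_i)=(-\ln w_i,\,-\ln(1-u_i)).$$
These points do not depend on $(z,\rho)$, and the states after step 2 are $(z_1-a_i)^++\rho b_i$.

Let $m$ be the law of two independent standard exponentials, and let $\nu=\sum_i\delta_{p_i}-nm$. Since the steps are independent and the marginals are uniform, $E\nu=0$. The $i$th state is at most $\rho z_2$ exactly when $z-p_i$ belongs to the cone $\mathcal C_\rho$ spanned by $(-1,0)$ and $(\rho,1)$. Thus
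$$D_\rho(z):=n\big(\hat F_2(\rho z_2)-F_2(\rho z_2)\big)=(\nu*\mathbf 1_{\mathcal C_\rho})(z).$$

Put $\partial'=-\partial_1$ and $\partial''=\rho\partial_1+\partial_2$. The two spanning vectors have determinant $-1$, so $\partial'\partial''D_\rho=\nu$ as distributions.

*Step 2: the variance controls the spectrum.* Fix a smooth $\chi\ge0$, supported in the interior of $Z$, with $\int\chi^2dm=1$. Let $\eta=\chi\nu$ and $\Lambda(\xi)=E|\hat\eta(\xi)|^2$. The product rule gives
$$\eta=\partial'\partial''(\chi D_\rho)-\partial'\big((\partial''\chi)D_\rho\big)-\partial''\big((\partial'\chi)D_\rho\big)+(\partial'\partial''\chi)D_\rho .$$
By Plancherel's theorem,
$$\int\frac{\Lambda(\xi)\,d\xi}{(1+|\xi_1|)^2(1+|\rho\xi_1+\xi_2|)^2}\le C\int_ZE[D_\rho(z)^2]\,dz. \tag{11}$$

Let $\ell<1$ be the length of $I$, and let $\Sigma=\{\xi:\xi_1\ne0,\ -\xi_2/\xi_1\in I\}$. The integral of $(1+|\rho\xi_1+\xi_2|)^{-2}$ over $\rho\in I$ is always at least $c(1+|\xi|)^{-2}$. For $\xi\in\Sigma$, it is at least
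$$\int_0^{\ell/2}(1+r|\xi|)^{-2}dr\ge\frac{\ell}{2(1+|\xi|)}.$$
Integrating (11) over $I$ therefore yields
$$\int_{\mathbb R^2}\frac{\Lambda(\xi)\,d\xi}{(1+|\xi|)^4}+\int_\Sigma\frac{\Lambda(\xi)\,d\xi}{(1+|\xi|)^3}\le CV. \tag{12}$$

*Step 3: every thin frequency box carries energy.* Let $R\ge7/\ell$, $W=\ell R/7$, and $L=2n/W$. Define
$$\omega_\rho(\xi)=\big(1-|\xi_1|/L\big)^+\big(1-|\rho\xi_1+\xi_2|/W\big)^+ .$$
Its Fourier transform is a product of Fejér kernels in sheared coordinates. It is therefore nonnegative, and its value at 0 is $LW=2n$.

For $\eta_1=\sum_i\chi(p_i)\delta_{p_i}$, keeping only the diagonal terms gives
$$\int\omega_\rho|\hat\eta_1|^2=\sum_{i,i'}\chi(p_i)\chi(p_{i'})\,\hat\omega_\rho(p_i-p_{i'})\ge2n\sum_i\chi(p_i)^2 .$$
The right side has expectation $2n^2$. We also have $\Lambda=E|\hat\eta_1|^2-n^2|\widehat{\chi m}|^2$. Since the density of $m$ is at most 1, Plancherel's theorem gives $\int|\widehat{\chi m}|^2\le1$. Hence
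$$\int\omega_\rho\Lambda\ge n^2\qquad\text{for every }\rho. \tag{13}$$

*Step 4: averaging over directions.* We average (13) over $\rho$ in the middle third of $I$. Suppose that $|\xi|>R$ and that $\omega_\rho(\xi)>0$ for one such $\rho$. Then $|\xi|\le2|\xi_1|+W$, so
$$|\xi_1|\ge3|\xi|/7>3W/\ell .$$
This implies $|\rho+\xi_2/\xi_1|<\ell/3$, so $\xi\in\Sigma$. It also implies $|\xi|\le7L/3$. The set of $\rho$ with $\omega_\rho(\xi)>0$ has length at most
$$2W/|\xi_1|\le CWL^2(1+|\xi|)^{-3}.$$

Write $\Phi(R)=\int_{|\xi|\le R}\Lambda$. From (12) and (13), we get $n^2\le\Phi(R)+CWL^2V$. Since $WL^2\le Cn^2/R$, we have proved that
$$R\ge7/\ell\ \text{ and }\ \Phi(R)\le n^2/2\quad\Longrightarrow\quad V\ge cR. \tag{14}$$
In words, good uniformity at the scale $1/R$ forces a large variance.

*Step 5: part (a).* Take $R=n^{2/5}$. If $\Phi(R)\le n^2/2$, we apply (14). Otherwise, (12) gives $n^2/2<\Phi(R)\le CR^4V$. In both cases, $V\ge cn^{2/5}$.

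*Step 6: parts (b) and (c).* Let $\zeta$ be a smooth probability density supported in the disc of radius $1/6$ about the origin, so that $|\hat\zeta|\ge1/2$ on the unit disc. For $R\ge1$, put
$$g_z(p)=\chi(p)R^2\zeta(R(z-p)).$$
Plancherel's theorem gives
$$\Phi(R)\le4\int E[\nu(g_z)^2]\,dz, \tag{15}$$
and $g_z$ vanishes unless $z$ lies in a fixed bounded set.

In case (b), the hypothesis at step 1 implies $|w_i-i/n|\le B/n$. The set $\{(w_i,u_i)\}$ then has star discrepancy at most $2B/n$. So $\nu$ is at most $CB$ in absolute value on every axis-parallel rectangle. Integration by parts gives
$$|\nu(g_z)|\le CB\int|\partial_1\partial_2g_z|\le CBR^2 .$$
By (15), $\Phi(R)\le CB^2R^4$. We apply (14) with $R$ a small multiple of $(n/B)^{1/2}$.

In case (c), comparing a rectangle with its $\delta$-neighborhood, and doing the same for its complement, shows that $D_n^*\le C\delta$. So $|w_i-i/n|\le C\delta$, and the measure $\pi_i$ of step 2 is supported within distance $C\delta$ of $(w_i,u_i)$. Put
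$$h(w,u)=g_z(-\ln w,-\ln(1-u)).$$
The support of $h$ has diameter at most $C/R$ and lies in a fixed compact subset of the open square. The Lipschitz constant of $h$ on the torus is at most $CR^3$. Now
$$\nu(g_z)=\sum_i\int\big(h(w_i,u_i)-h\big)\,d\pi_i .$$
On the support of $\pi_i$, the integrand is at most $CR^3\delta$ in absolute value. It vanishes outside the $C\delta$-neighborhood of the support of $h$, which has area at most $C/R^2$ when $R\le1/\delta$. Since the $\pi_i$ average to the uniform law, $|\nu(g_z)|\le CnR\delta$. By (15), $\Phi(R)\le Cn^2R^2\delta^2$. We apply (14) with $R$ a small multiple of $1/\delta$.

In either case, if the chosen $R$ is less than $7/\ell$, the claim follows from (a). □

### 4.3 The Minimax Rate

Let $\mathcal V_J(n,B)$ be the infimum of
$$\sup_{x_0\ge0,\ 0<\rho<1}\ \max_{j\le J}\ \sup_x\ \operatorname{var}[\hat F_j(x)]$$
over all designs that satisfy $D_n^*(P_n')\le B/n$ with probability 1 at every step. The value $B=n$ imposes no constraint. By Schmidt's theorem [13], no design qualifies when $B$ is less than a small multiple of $\ln n$. The next result thus covers the feasible range of $B$, up to a constant factor at its lower end.

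**Proposition 6.** *Fix $J\ge2$. There are constants $c>0$ and $C_J$ such that, for all sufficiently large $n$ and all $B$ with $2C_0\ln n\le B\le n$,*
$$c\max\big(n^{-3/2}B^{-1/2},\,n^{-8/5}\big)\le\mathcal V_J(n,B)\le C_J\max\big(n^{-3/2}B^{-1/2},\,n^{-8/5}\big).$$

*Proof.* The lower bound follows from Proposition 5(a) and (b), with any fixed $Z$ and $I$.

For the upper bound, let $K$ be the smallest power of 2 that is at least $\max(n^{2/5},(2C_0n/B)^{1/2})$. Then
$$K\le2\max\big(n^{2/5},(n/\ln n)^{1/2}\big)\le\sqrt n$$
for large $n$. The design of Proposition 3 satisfies $nD_n^*\le B/2+B/2$. It has $s>1/2$ and $\beta\le5/2$, and $K\ge n^{2/5}$ implies $K^{-2}\le\sqrt K/n$. By Propositions 1 and 4, all the variances are at most a constant depending on $J$ times $K/n^2$. □

Proposition 5(c), with $\delta=O(n^{-1/2})$, gives the first row of the table in Section 1. The exponents are also limited for a single queue that does not change with $n$.

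**Proposition 7.** *Take one design for each $n$ in an infinite set, and positive numbers $\epsilon_n\to0$. For all $(z,\rho)\in(0,\infty)^2\times(0,1)$ outside a set of first Baire category,*
$$\limsup_{n\to\infty}\ \epsilon_n^{-1}n^{8/5}\,\mathrm v_n(z,\rho)=\infty .$$
*If the designs have mesh $O(n^{-1/2})$, the same holds with $3/2$ in place of $8/5$.*

*Proof.* For given $(z,\rho)$, with probability 1 no point $z-p_i$ lies on the boundary of $\mathcal C_\rho$. By bounded convergence, $\mathrm v_n$ is continuous. For each integer $N$, the set where $\mathrm v_n\le N\epsilon_nn^{-8/5}$ for all $n$ is therefore closed. By Proposition 5(a), it contains no box $Z\times I$, so it is nowhere dense. The union of these sets contains every point where the upper limit is finite. The second claim follows in the same way from Proposition 5(c). □

### 4.4 A Regenerative Cycle

We now turn to case (ii) of [8, Section 4.3], where the number of steps is random and unbounded. The queue starts empty, and $Y$ is the number of customers in the first regenerative cycle who wait longer than a given $x>0$.

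Take $x_0=0$ and add an absorbing state $-1$. At odd steps $j\ge3$, the chain moves to $-1$ whenever (10) would give 0. Then $Y=\sum_{j\text{ odd}}\mathbf 1(X_j>x)$. Let $\bar Y_n$ be the average of $Y$ over the $n$ copies.

This convention sorts the finished copies first, whereas [8] sorts them last. For the design (1) with a uniform permutation, the joint law of consecutive $u_i$ is invariant under a shift of the ranks. The two conventions therefore give the same law for $\bar Y_n$.

**Proposition 8.** *Use (1) with a uniform permutation, $s=1/\ln n$, and $K=\lceil(n\ln^2n)^{2/5}\rceil$. For each fixed $\rho<1$, the estimator $\bar Y_n$ is unbiased and, uniformly in $x>0$,*
$$\operatorname{var}[\bar Y_n]=O\big(n^{-8/5}(\ln n)^{24/5}\big).$$

*Proof.* Unbiasedness holds as in Section 2.2. The modified chain is monotone. The proof of Proposition 4 applies to it, with the atom at $-1$ from step 3 on, so we may again take $\kappa_j=6j$.

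If the cycle has not ended at step $2k+1$, then $k$ service times have a larger sum than $k$ interarrival times. Chernoff's bound gives
$$P[X_{2k+1}>x]\le\big(4\rho/(1+\rho)^2\big)^k .$$
Also, $\operatorname{var}[\hat F_j(x)]\le P[X_j>x]$. Take $J=\lceil C_\rho\ln n\rceil$ with $C_\rho$ large enough. The standard deviations of $\hat F_j(x)$ for odd $j>J$ then sum to $O(1/n)$.

For $j\le J$, we have $\beta^j=O(1)$ and hence $\Gamma_j=O(\ln n)$. By (3), each of these standard deviations is
$$O\Big(\ln n\,\Big(\frac{\sqrt K}n+\frac{\ln^2n}{K^2}\Big)\Big)=O\big(n^{-4/5}(\ln n)^{7/5}\big).$$
Since $\bar Y_n=\sum_{j\text{ odd}}(1-\hat F_j(x))$, Minkowski's inequality completes the proof. □

### 4.5 Scope and Open Questions

The lower bounds for the queue are established at step 2, with a positive initial workload, and for designs that do not depend on the parameters. This suffices for the minimax statements. It does not exclude faster convergence for particular parameter values, and we have no matching lower bound for Proposition 8.

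The comparison of point sets concerns distribution functions, that is, indicator costs. It does not argue against nets or good lattices for smoother costs, such as the mean waiting time. The gain over the rate $n^{-3/2}$ is a factor of order $n^{1/10}$, and we have not studied the sample size at which it becomes visible. It would be interesting to find the corresponding trade-off when a step uses several uniforms, or when the state has dimension larger than 1.
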